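# Minimax-optimal model-free learning for average-reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in weakly communicating average-reward Markov decision processes when the learner cannot store a transition model. With $S$ states, $A$ actions, $T$ steps and optimal bias span at most $H$, model-based methods attain the minimax regret $\widetilde{\mathcal O}(\sqrt{HSAT})$. The best known model-free bound of order $\sqrt T$ is $\widetilde{\mathcal O}(HS^5A^2\sqrt T)$. We close this gap. For action selection, we fix a target gain and lower an optimistic value function monotonically. We show that every iterate nearly solves the Bellman equation along the entire preceding trajectory. For evaluation, we develop a nested variance-reduced estimator whose snapshots are shared by all state-action pairs. The combined method stores $\mathcal O(SA\log T)$ numbers and has regret $\widetilde{\mathcal O}(\sqrt{HSAT}+HS^2A)$. With only $\mathcal O(SA+S\log T)$ numbers, it remains minimax optimal up to logarithmic factors after a polynomial burn-in. The bounds adapt to the transition variance, extend to an unknown span, and require no mixing or hitting-time assumption.

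## 1 Introduction

Many reinforcement learning (RL) tasks have no natural end and no reset. The usual model for such tasks is the average-reward Markov decision process (AMDP). An agent follows one trajectory of an unknown system, and its regret is the shortfall of its total reward from the optimal long-run rate. Learning methods for this problem fall into two classes. *Model-based* methods estimate the transition kernel, which takes $S^2A$ numbers for $S$ states and $A$ actions. *Model-free* methods use substantially less storage, ideally about the size $SA$ of a value table (Strehl et al., 2006).

Model-based methods are now well understood. Jaksch et al. (2010) proved a regret lower bound of $\Omega(\sqrt{DSAT})$ for AMDPs of diameter $D$. The span of the optimal bias function is at most $D$, so this gives $\Omega(\sqrt{HSAT})$ for AMDPs with span at most $H$. Zhang and Ji (2019) attained this rate up to logarithmic factors, and Boone and Zhang (2024) did so with a tractable algorithm. Zamir et al. (2026) obtained a variance-dependent bound with lower-order term $\widetilde{\mathcal O}(HS^2A)$.

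Much less is known about model-free methods. They attain the minimax regret in episodic problems (Zhang et al., 2020). For weakly communicating AMDPs, Wei et al. (2020) obtained regret $\widetilde{\mathcal O}(H(SA)^{1/3}T^{2/3})$ and asked whether a model-free method can be optimal. Zhang and Xie (2023) reached the correct order in $T$, with regret $\widetilde{\mathcal O}(HS^5A^2\sqrt T)$. Agrawal and Agrawal (2025) obtained $\widetilde{\mathcal O}(t_{\rm hit}^5S\sqrt{AT})$ when every policy reaches a common state in time $t_{\rm hit}$. To our knowledge, the optimal dependence on $S$, $A$ and $H$ has remained open.

Related work concerns finding a good policy rather than controlling regret. Lee et al. (2025) gave a model-free method for this task under a generative model, and Zurek and Chen (2026) recently obtained the optimal model-free sample complexity there. Lee et al. (2026) studied the task on a single trajectory.

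Two difficulties arise in the regret setting. First, a reduction to a discounted problem makes the value estimates travel a distance of the order of the effective horizon. Without a model, this movement must be tracked with fresh samples. Second, the agent cannot sample each state-action pair on demand. Different pairs therefore need reference functions from different times, and storing one reference function per pair takes $S^2A$ numbers.

In this paper, we address both difficulties with a method that has an acting part and an evaluating part. Several of its ingredients are known.

- Holding the gain fixed during an epoch while recentering at a value snapshot is used in the variance-reduced temporal difference method of Li et al. (2022). Treating the gain as a separate unknown also appears in Abounadi et al. (2001), and Hajiabolhassan and Ortner (2023) study regret against a target gain.
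- Monotone iterates and reference functions are used by Sidford et al. (2018), Zhang et al. (2020) and Zhang and Xie (2023). Jin et al. (2024) estimate successive value increments.
- Nested reference points appear in Zhou et al. (2018) and Asi et al. (2021). Our snapshot schedule is the binary counter of Dwork et al. (2010) and Chan et al. (2011).

### 1.1 Main contributions

Our contributions are as follows.

- **Optimistic updates with a target gain (Actor).** We locate the optimal gain by bisection. For each target, the value function moves by at most $SH$ in total. We prove that the difference between two iterates has small variance along the whole earlier trajectory, in proportion to the distance between them (Proposition 1).
- **Nested recentering with shared snapshots (Critic).** We estimate the expected next value of every state-action pair using only $\mathcal O(\log T)$ common snapshots. Each pair restarts its high-variance estimate only $\mathcal O(\log^2T)$ times per target. All other estimates contribute lower-order terms (Proposition 2).
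- **Regret and storage.** For any integer $1\le m\le\lceil\log_2T\rceil$, the method stores $\mathcal O(mSA+S\log T)$ numbers and has regret
$$\widetilde{\mathcal O}\big(\sqrt{HSAT}+T^{1/m}HS^2A\big).$$
The leading term is minimax optimal. For $m=\lceil\log_2T\rceil$, the variance dependence and the lower-order term also match the model-based bound of Zamir et al. (2026), up to logarithmic factors.

### 1.2 Notation

Write $x_+=\max\{x,0\}$, $x_-=\max\{-x,0\}$ and $\|f\|_{\rm sp}=\max f-\min f$. For a state-action pair $z=(s,a)$ and a function $f$ on states, let $P_zf$ and $\mathrm{Var}_z(f)$ be the mean and variance of $f$ at the next state. The *drift* of $f$ is
$$Lf(z):=P_zf-f(s).$$
Along a trajectory $z_t=(s_t,a_t)$, $t\ge0$, let $\mathcal F_t$ be the history up to and including $z_t$. Define
$$N_n(z):=\#\{t<n:z_t=z\},\qquad \mathcal V_n(f):=\sum_{t<n}\mathrm{Var}_{z_t}(f)=\sum_zN_n(z)\mathrm{Var}_z(f).$$
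The symbol $\lesssim$ hides universal constants, and $\widetilde{\mathcal O}$ also hides logarithmic factors.

## 2 Background and problem setting

### 2.1 Average-reward Markov decision processes

Consider an AMDP with $S$ states, $A$ actions, an unknown kernel $\mathsf P$ and a known reward function $r$ with values in $[0,1]$. Unknown random rewards are treated in Remark 1.

**Assumption 1.** There exist $\rho^*\in[0,1]$ and a function $h^*$ such that
$$\rho^*+h^*(s)=\max_a\{r(s,a)+P_{s,a}h^*\}\quad\text{for all }s.\tag{1}$$
The learner knows an integer $H\ge1$ with $\|h^*\|_{\rm sp}\le H$.

Eq. (1) has a solution in every weakly communicating AMDP, and $\rho^*$ is the optimal gain (Puterman, 1994). Corollary 2 removes the knowledge of $H$. We normalize $\min h^*=0$, so that $0\le h^*\le H$. The gap of a pair is
$$\Delta(z):=\rho^*-r(z)-Lh^*(z)\ge0.$$

### 2.2 Observation model

The agent starts from an arbitrary state and acts for a given number $T\ge2$ of steps, without resets. Its regret and cumulative variance are
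$$\mathrm{Reg}(T):=\sum_{t<T}\big(\rho^*-r(z_t)\big),\qquad \mathcal V^*:=\sum_{t<T}\mathrm{Var}_{z_t}(h^*).$$
We fix a confidence level $\delta\in(0,1)$ and set $\iota:=\ln(10S^2AT^4/\delta)$.

We use the following form of Freedman's inequality. If $X_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[X_t|\mathcal F_t]=0$, and $\lambda X_t\le1$ for a constant $\lambda>0$, then with probability at least $1-e^{-\iota}$,
$$\sum_{t<n}X_t\le\lambda\sum_{t<n}\mathbb E[X_t^2|\mathcal F_t]+\frac{\iota}{\lambda}\quad\text{for all }n.\tag{2}$$
This follows from $e^x\le1+x+x^2$ for $x\le1$ and Ville's inequality.

Section 3 develops the actor under an accuracy condition on the critic. Section 4 constructs the critic and states the regret bounds. The longer proofs for Section 4 are in the appendix.

## 3 Actor: Optimistic updates with a target gain

We start with an inequality that holds for any rule of choosing actions. It says that if a bounded function has little downward drift along a trajectory, then it also has little upward drift and little variance.

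**Lemma 1 (Drift and variance).** For functions $f_0,\dots,f_n$ with values in a common interval of length $w>0$, consider the inequality
$$\frac1{4w}\sum_{t<n}\mathrm{Var}_{z_t}(f_t)+\sum_{t<n}(Lf_t(z_t))_+\le2\sum_{t<n}(Lf_t(z_t))_-+2\sum_{t<n}\|f_t-f_{t+1}\|_\infty+18w\kappa.\tag{3}$$

(a) Suppose that the interval is deterministic and each $f_t$ is $\mathcal F_t$-measurable. With probability at least $1-e^{-\iota}$, Ineq. (3) holds with $\kappa=\iota$ for all $n\le T$.

(b) With probability at least $1-2S^2ATe^{-\iota}$, Ineq. (3) holds with $\kappa=2S^2A\iota$ simultaneously for all $n\le T$, all $w>0$, and all constant sequences $f_t\equiv f$ with $\|f\|_{\rm sp}\le w$.

*Proof.* Adding a common constant to the $f_t$ does not change (3), so assume that their values lie in $[w,2w]$. Let $\phi_t=f_t^2$. Then
$$L\phi_t(z)=\mathrm{Var}_z(f_t)+\big(P_zf_t+f_t(s)\big)Lf_t(z)\ge\mathrm{Var}_z(f_t)+2w(Lf_t(z))_+-4w(Lf_t(z))_-.$$
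Put $M_n=\sum_{t<n}(P_{z_t}\phi_t-\phi_t(s_{t+1}))$. The square is $4w$-Lipschitz on $[w,2w]$. Hence $\mathrm{Var}_z(\phi_t)\le16w^2\mathrm{Var}_z(f_t)$, and telescoping gives
$$\sum_{t<n}L\phi_t(z_t)\le M_n+3w^2+4w\sum_{t<n}\|f_t-f_{t+1}\|_\infty.$$
Since $\kappa\ge1$, combining these relations and dividing by $2w$ proves (3), provided that
$$M_n\le\lambda\sum_{t<n}\mathrm{Var}_{z_t}(\phi_t)+\kappa/\lambda,\qquad\lambda:=1/(32w^2).\tag{4}$$
In case (a), Ineq. (4) follows from (2), because $\lambda\|\phi_t\|_{\rm sp}\le1$.

For (b), let $N_n(z,s')$ count the transitions from $z$ to $s'$ in the first $n$ steps. Apply Bernstein's inequality with a union bound over $z$, $s'$ and the number of visits. With the stated probability, for all $n\le T$, $z$ and $s'$,
$$|N_n(z,s')-N_n(z)\mathsf P(s'|z)|\le\sqrt{2N_n(z)\mathsf P(s'|z)\iota}+\iota.$$
On this event, Young's inequality gives, for every constant sequence $\phi_t\equiv\phi$,
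$$
\begin{aligned}
M_n&=\sum_{z,s'}\big(N_n(z)\mathsf P(s'|z)-N_n(z,s')\big)\big(\phi(s')-P_z\phi\big)\\
&\le\lambda\mathcal V_n(\phi)+S^2A\iota\Big(\frac1{2\lambda}+\|\phi\|_{\rm sp}\Big).
\end{aligned}
$$
This implies (4). ∎

### 3.1 The algorithm

The trajectory is divided into *runs*. Each run tests one target gain $\rho$, starts at the state where the previous run ended, and uses a fresh critic. Within a run, time and all counts start from zero.

> **Algorithm 1: One run with target $\rho$ and tolerance $\omega$**
>
> Set $V_0\equiv H$ and $B_0=0$. For $t=0,1,\dots$:
>
> 1. If $t\omega\ge4E_t$, where $E_t:=4B_t+42SH\iota$, return *accept*.
> 2. **Critic step.** For each $z=(s_t,a)$, obtain an estimate $\widehat y_t(z)$ of $P_zV_t$ and a radius $b_t(z)\ge0$. Set
> $$Q_t(z)=r(z)-\rho+\widehat y_t(z)+b_t(z).$$
> 3. If $\max_aQ_t(s_t,a)<0$, return *reject*.
> 4. **Actor step.** Play $a_t\in\arg\max_aQ_t(s_t,a)$ and observe $s_{t+1}$. Set
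> $$V_{t+1}(s_t)=\min\{V_t(s_t),\lceil TQ_t(z_t)\rceil/T\},\qquad B_{t+1}=B_t+b_t(z_t).$$
> The other entries of $V$ are unchanged.

> **Algorithm 2: Search for the gain**
>
> Set $[\underline\rho,\bar\rho]=[0,1]$. Repeat the following, halting as soon as $T$ actions have been played in total.
>
> 1. Set $\omega=\bar\rho-\underline\rho$. Let $\rho=(\underline\rho+\bar\rho)/2$ if $\omega>1/T$, and let $\rho=\underline\rho$ otherwise.
> 2. Call Algorithm 1. If it rejects, set $\bar\rho=\rho$. If it accepts, set $\underline\rho=\rho-\omega/4$.

Let $n$ denote the number of actions in a run. By construction,
$$H=V_0\ge V_1\ge\dots\ge V_n\ge0,\qquad\sum_{t<n}\|V_t-V_{t+1}\|_1\le SH.\tag{5}$$
Write $D_t:=V_t-h^*$, which takes values in $[-H,H]$. The rest of this section is deterministic under the following condition, which we later verify with high probability.

**Assumption 2.** In each run, $|\widehat y_t(z)-P_zV_t|\le b_t(z)$ at every query of the critic. Moreover, the conclusion of Lemma 1(a) holds for $f_t=D_t$ with $w=2H$, and the conclusion of Lemma 1(b) holds.

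### 3.2 Guarantees for the search

Define the Bellman residual $e_\tau(z):=r(z)-\rho+LV_\tau(z)$. By the definition of $\Delta$,
$$LD_\tau(z)=e_\tau(z)+\Delta(z)+\rho-\rho^*.\tag{6}$$
Thus $LD_t(z_t)=p_t-q_t$, where
$$p_t:=(e_t(z_t))_++\Delta(z_t)+(\rho-\rho^*)_+,\qquad q_t:=(e_t(z_t))_-+(\rho^*-\rho)_+.$$
We measure the error of a run by
$$G:=\sum_{t<n}p_t+HS^2A\iota.$$
In particular, $G$ bounds the sum of the gaps incurred during the run.

**Lemma 2.** Under Assumptions 1 and 2, $\ \sum_{t<n}p_t\le E_n+2n(\rho^*-\rho)_+$.

*Proof.* For $t<n$,
$$V_{t+1}(s_t)\le Q_t(z_t)+1/T\le r(z_t)-\rho+P_{z_t}V_t+2b_t(z_t)+1/T.$$
Therefore $(e_t(z_t))_-\le2b_t(z_t)+\|V_t-V_{t+1}\|_1+1/T$, and (5) gives
$$\sum_{t<n}q_t\le2B_n+SH+1+n(\rho^*-\rho)_+.$$
Since $(LD_t(z_t))_-\le q_t$, Lemma 1(a) and (5) yield
$$\sum_{t<n}(p_t-q_t)=\sum_{t<n}LD_t(z_t)\le\sum_{t<n}q_t+2SH+36H\iota.$$
Combining the last two inequalities proves the claim. ∎

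**Lemma 3.** Under Assumptions 1 and 2, the interval $[\underline\rho,\bar\rho]$ always contains $\rho^*$, and there are at most $\iota$ runs. Every run satisfies
$$G\le44B_n+463HS^2A\iota.\tag{7}$$

*Proof.* Suppose that $\rho\le\rho^*$. We have $V_0\ge h^*$. If $V_t\ge h^*$, then (1) gives $\max_aQ_t(s_t,a)\ge h^*(s_t)\ge0$. So the run does not reject at time $t$, and $V_{t+1}\ge h^*$. By induction, a rejection implies $\rho>\rho^*$.

Now suppose that a run accepts and $\rho>\rho^*$. Since $p_t\ge\rho-\rho^*$, Lemma 2 gives $n(\rho-\rho^*)\le E_n\le n\omega/4$. Both updates therefore keep $\rho^*$ in the interval.

While $\omega>1/T$, each completed run multiplies the width by at most $3/4$. A run with $\omega\le1/T$ cannot reject, because $\rho=\underline\rho\le\rho^*$. It cannot accept either, because $t\omega\le1<4E_t$. Hence there are at most $\lceil\log_{4/3}T\rceil+1\le\iota$ runs.

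Finally, if $n\ge1$, the acceptance test failed at time $n-1$. Thus, in all cases,
$$n(\rho^*-\rho)_+\le n\omega\le4E_n+1\le5E_n.$$
Lemma 2 now gives $\sum_{t<n}p_t\le11E_n$, which implies (7). ∎

### 3.3 Variance of the iterates in hindsight

Lemma 2 concerns $V_t$ only at the pair played at time $t$. The next result controls each iterate at all previously played pairs, although the algorithm has discarded those transitions. Its role is similar to that of the confidence bounds on bias differences in Zhang and Ji (2019) and Zhang and Xie (2023). Here the algorithm does not need to compute any such bounds.

**Proposition 1.** Under Assumptions 1 and 2, for all $\tau\le n$ and $u<v\le n$,
$$\mathcal V_\tau(D_\tau)\le576HG,\qquad\mathcal V_u(V_u-V_v)\le1312\,\|V_u-V_v\|_1\,G.\tag{8}$$

*Proof.* We first show that, for $t<\tau\le n$,
$$(e_\tau(z_t))_+\le(e_t(z_t))_+.\tag{9}$$
If $V_\tau(s_t)=V_t(s_t)$, this follows from $V_\tau\le V_t$. Otherwise, let $t'\in[t,\tau)$ be the last step at which the value of $s_t$ was lowered. Then
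$$V_\tau(s_t)\ge\max_aQ_{t'}(s_t,a)\ge r(z_t)-\rho+P_{z_t}V_{t'}\ge r(z_t)-\rho+P_{z_t}V_\tau.$$
So $e_\tau(z_t)\le0$, and (9) holds again.

By (6) and (9), $(LD_\tau(z_t))_+\le p_t$ for all $t<\tau$. Lemma 1(b) holds for all functions simultaneously, so we may apply it to $f=-D_\tau$ with $w=2H$. This gives
$$\frac{\mathcal V_\tau(D_\tau)}{8H}+\sum_{t<\tau}(LD_\tau(z_t))_-\le2\sum_{t<\tau}p_t+72HS^2A\iota\le72G.$$
The first bound in (8) follows, and so does
$$\sum_{t<\tau}|LD_\tau(z_t)|\le73G.\tag{10}$$

Next take $f=V_u-V_v=D_u-D_v$, which we may assume is nonzero. Since $f\ge0$, its span is at most $w:=\|f\|_\infty\le\min\{H,\|f\|_1\}$. Applying (10) at $\tau=u$ and $\tau=v$ gives $\sum_{t<u}|Lf(z_t)|\le146G$. By Lemma 1(b),
$$\frac{\mathcal V_u(f)}{4w}\le292G+36wS^2A\iota\le328G,$$
which proves the second bound. ∎

The factor $\|V_u-V_v\|_1$ is essential. Together with (5), it lets us sum (8) over any number of disjoint time intervals at a total cost of order $SHG$.

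## 4 Critic: Nested recentering with shared snapshots

In view of (7), it remains to construct valid estimates whose radii have a small sum. We write $V_t$ as one old snapshot plus a few increments. Each term is estimated from the samples collected after that term was determined.

### 4.1 The estimator

Fix an integer $1\le m\le\lceil\log_2T\rceil$, and put $g=\lceil(\log_2T)/m\rceil$ and $J=mg$. Then
$$T\le2^J,\qquad 2^g\le2T^{1/m},\qquad m\le J\le\iota.$$
For $0\le t<T$, the *prefixes* of $t$ are
$$[t]_i:=2^i\lfloor t/2^i\rfloor,\qquad0\le i\le J.$$
They decrease from $[t]_0=t$ to $[t]_J=0$. At time $t$, the critic stores the snapshots $V_{[t]_i}$ and their $\ell_1$-norms.

Let $\sigma_t(z)$ be the time at which the count of $z$ last reached a power of two. That is, $\sigma_t(z)=0$ if $N_t(z)=0$, and otherwise
$$\sigma_t(z)=\min\{\tau:N_\tau(z)=2^{\lfloor\log_2N_t(z)\rfloor}\}.$$
The *base* of $z$ at time $t$ is the smallest prefix $\beta$ of $t$ with $\beta\ge\sigma_t(z)$. The *list* of $z$ consists of $\beta$ and the distinct numbers $[t]_{jg}$, $0\le j<m$, that exceed $\beta$. Write it as $\beta=u_0<\dots<u_l=t$, where $l\le m$. Consecutive entries form a *link*. We have
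$$V_t=V_\beta+\sum_{i=1}^l(V_{u_i}-V_{u_{i-1}}).\tag{11}$$

Each term of (11) is a *component*, described by a function $f$, a starting time $v$ and a range $w$.

- For the base, $f=V_\beta$, $v=\beta$ and $w=H$.
- For a link $(u,v)$, $f=V_v-V_u$, the starting time is $v$, and $w=\|V_u-V_v\|_1=\|V_u\|_1-\|V_v\|_1$.

In both cases, $\|f\|_\infty\le w$ and $\|f\|_{\rm sp}\le w$.

> **Algorithm 3: The critic at pair $z$ and time $t$**
>
> For each component $(f,v,w)$ of the list of $z$, consider the $k$ values $f(s_{i+1})$ with $v\le i<t$ and $z_i=z$.
>
> - If $k\le1$, the component has estimate $0$ and radius $w$.
> - If $k\ge2$, its estimate is the sample mean. Its radius is $\sqrt{2\widehat{\mathrm{Var}}\,\iota/k}+5w\iota/k$, where $\widehat{\mathrm{Var}}$ is the unbiased sample variance.
>
> Return the sum $\widehat y_t(z)$ of the estimates and the sum $b_t(z)$ of the radii.

The choice of base serves two purposes. The base is recent enough that at least half of the visits to $z$ precede it, which makes Proposition 1 useful. It also changes rarely. The following lemma records these properties, and its proof is in Appendix A.1.

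**Lemma 4.** The following hold in every run.

(a) The list of $z$ at time $t+1$ is a possibly empty initial segment of its list at time $t$, followed by $t+1$.

(b) If $N_t(z)\ge1$, every entry $u$ of the list satisfies $N_u(z)\ge(N_t(z)+1)/2$. Over all such times, the base of $z$ takes at most $J^2$ values.

(c) Let $\mathcal L$ be the set of links that occur in the list of some pair at some time $t<n$. Then
$$\sum_{(u,v)\in\mathcal L}\|V_u-V_v\|_1\le4mT^{1/m}SH.$$

By part (a), a component stays in the list from its starting time until it is permanently removed. It therefore suffices to keep its time labels, count, sum and sum of squares, and to update them whenever $z$ is played. Obsolete records can be replaced when $z$ is next queried. Also, every prefix of $t+1$ is either $t+1$ or a prefix of $t$, so a discarded snapshot is never needed again.

The storage is thus $\mathcal O(mSA+S\log T)$ numbers. All values are multiples of $1/T$, so the entries of the snapshots and records take $\mathcal O(\log(SHT))$ bits each. Apart from clearing the tables between runs, a step takes $\mathcal O(S+A\log T)$ arithmetic operations.

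### 4.2 Accuracy of the critic

The next two results are proved in Appendices A.2 and A.3.

**Lemma 5.** In a given run, the following hold with probability at least $1-5SAT^3e^{-\iota}$. Every query satisfies $|\widehat y_t(z)-P_zV_t|\le b_t(z)$. Moreover, the radius of any component $(f,v,w)$ of $z$ with $k\ge0$ samples is at most
$$2\sqrt{\frac{\mathrm{Var}_z(f)\,\iota}{k+1}}+\frac{12w\iota}{k+1}.\tag{12}$$

**Proposition 2.** Let $\Lambda:=T^{1/m}HS^2A$. Under Assumptions 1 and 2 and the conclusions of Lemma 5, a run of length $n$ satisfies
$$B_n\lesssim\iota^{3/2}\sqrt{SA\,\mathcal V_n(h^*)}+\iota^3\sqrt{\Lambda G}+\iota^4\Lambda.\tag{13}$$

Ineq. (7) bounds $G$ linearly in $B_n$, whereas (13) involves only $\sqrt G$. Together, they show that the movement of the value function affects only the lower-order term of the regret.

### 4.3 Regret of the combined method

We now state the main result. Its proof is in Appendix A.4.

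**Theorem 1.** Suppose that Assumption 1 holds, and let $1\le m\le\lceil\log_2T\rceil$. Algorithms 1–3 store $\mathcal O(mSA+S\log T)$ numbers. With probability at least $1-\delta$,
$$\mathrm{Reg}(T)\lesssim\iota^2\sqrt{SA\,\mathcal V^*}+\iota^7\,T^{1/m}HS^2A\tag{14}$$
and
$$\mathcal V^*\le8\|h^*\|_{\rm sp}T+72\|h^*\|_{\rm sp}^2\,\iota.\tag{15}$$

Substituting (15) into (14) gives the following worst-case bounds.

**Corollary 1 (Minimax regret).** Under Assumption 1, each of the following holds with probability at least $1-\delta$.

(a) With $m=\lceil\log_2T\rceil$, the storage is $\mathcal O(SA\log T)$ and
$$\mathrm{Reg}(T)=\widetilde{\mathcal O}\Big(\sqrt{\|h^*\|_{\rm sp}SAT}+HS^2A\Big).$$

(b) With $m=3$ and $T\ge8$, the storage is $\mathcal O(SA+S\log T)$ and
$$\mathrm{Reg}(T)=\widetilde{\mathcal O}\Big(\sqrt{\|h^*\|_{\rm sp}SAT}+T^{1/3}HS^2A\Big).$$

These bounds match the $\Omega(\sqrt{HSAT})$ lower bound up to logarithmic factors when $T\ge HS^3A$ and $T\ge(HS^3A)^3$, respectively. In these ranges, they improve the bound of Zhang and Xie (2023) by a factor of $H^{1/2}S^{9/2}A^{3/2}$. Their method stores $\mathcal O(SA)$ numbers, and part (b) uses an additional $\mathcal O(S\log T)$. For deterministic transitions, $\mathcal V^*=0$, so (14) gives regret $\widetilde{\mathcal O}(HS^2A)$ with the choice of $m$ in part (a).

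The input $H$ enters only the lower-order term. We can therefore let it grow with $T$, as in Boone and Zhang (2024) and Zamir et al. (2026).

**Corollary 2 (Unknown span).** Suppose only that (1) has a solution. Use $m=\lceil\log_2T\rceil$ and $H=\lceil\sqrt{T/(S^3A)}\rceil$. With probability at least $1-\delta$,
$$\mathrm{Reg}(T)=\widetilde{\mathcal O}\Big(\sqrt{(1+\|h^*\|_{\rm sp})SAT}+(1+\|h^*\|_{\rm sp})^2S^3A\Big).$$

*Proof.* If $\|h^*\|_{\rm sp}\le H$, apply Corollary 1(a) and note that $HS^2A\le\sqrt{SAT}+S^2A$. Otherwise, $\mathrm{Reg}(T)\le T\le\|h^*\|_{\rm sp}^2S^3A$. ∎

**Remark 1.** Suppose that the agent observes random rewards $R_t\in[0,1]$ with unknown means $r(z_t)$, and that the conditional law of $(R_t,s_{t+1})$ depends only on $z_t$. Draw $y_{t+1}\sim\mathrm{Bernoulli}(R_t)$, and use the state $(s,y)$ with the known reward $y$. This AMDP has $2S$ states and satisfies (1) with gain $\rho^*$ and bias $h^*(s)+y$. By Azuma's inequality, the two regrets differ by $\mathcal O(\sqrt{T\iota})$ with high probability. Both corollaries thus extend to this setting, with the span and its bound increased by one.

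## 5 Conclusions

We have shown that the minimax regret of weakly communicating AMDPs is attainable, up to logarithmic factors, with storage nearly linear in the number of state-action pairs. A fixed target gain bounds the total movement of the value function. Monotonicity then makes its increments nearly constant across previously observed transitions, so a few shared snapshots can replace the transition model. We have not optimized the logarithmic factors. We leave open whether the $S\log T$ storage term can be removed, and whether the lower-order term $HS^2A$ can be reduced to $HSA$.

## A Proofs of Section 4

Probabilities for a single run are conditional on the history before that run. To define all variables up to time $T$, we imagine that after the run ends, $V_t$ is frozen and the trajectory continues with arbitrary actions.

### A.1 Proof of Lemma 4

**Part (a).** Let $2^{i_0}$ be the largest power of two dividing $t+1$. Then $[t+1]_i=t+1$ for $i\le i_0$, and $[t+1]_i=[t]_i$ for $i>i_0$. Also, $\sigma_{t+1}(z)\in\{\sigma_t(z),t+1\}$.

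If $\sigma_{t+1}(z)=t+1$, the new list is $\{t+1\}$. Otherwise, let $i$ be the largest index with $[t]_i\ge\sigma_t(z)$. If $i\le i_0$, the new list is again $\{t+1\}$. If $i>i_0$, the base is unchanged. The other surviving entries are then those $[t]_{jg}$ with $jg>i_0$, and together with the base they form an initial segment.

**Part (b).** Every entry $u$ is at least $\sigma:=\sigma_t(z)$. Hence
$$N_u(z)\ge2^{\lfloor\log_2N_t(z)\rfloor}\ge(N_t(z)+1)/2.$$
Since $1\le N_t(z)<2^J$, the time $\sigma$ takes at most $J$ values, all positive. Let $i$ be the largest index with $[t]_i\ge\sigma$. Then $i<J$ and
$$[t]_i-2^i\le[t]_{i+1}<\sigma\le[t]_i.$$
So the base equals $2^i\lceil\sigma/2^i\rceil$, which leaves at most $J$ possibilities for each $\sigma$.

**Part (c).** Consider a link $(u,v)$ at time $t$, and let $j$ be the largest index with $v=[t]_{jg}$. Then $j<m$, and $u$ is the larger of the base and $[t]_{(j+1)g}$. Thus $u=[t]_i$ for some $i$ with $jg<i\le(j+1)g$. In particular, $u$ is a multiple of $2^i$, $v$ is a multiple of $2^{jg}$, and $u<v<u+2^i$.

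Fix a time $x$ and count the links with $u\le x<v$. The index $i$ determines $j$ and $u=[x]_i$, and it leaves at most $2^{i-jg}$ choices for $v$. The number of such links is therefore at most
$$m\sum_{k=1}^g2^k\le4mT^{1/m}.$$
By monotonicity, $\|V_u-V_v\|_1=\sum_{u\le x<v}\|V_x-V_{x+1}\|_1$. Summing over $\mathcal L$ and using (5) completes the proof. ∎

### A.2 Proof of Lemma 5

We use Theorems 4 and 10 of Maurer and Pontil (2009). Consider $k\ge2$ i.i.d. variables in an interval of length $w$, with mean $\mu$ and variance $\nu$. With probability at least $1-5e^{-\iota}$, their sample mean $\widehat\mu$ and unbiased sample variance satisfy
$$|\widehat\mu-\mu|\le\sqrt{\frac{2\widehat{\mathrm{Var}}\,\iota}{k}}+\frac{7w\iota}{3(k-1)},\qquad\sqrt{\widehat{\mathrm{Var}}}\le\sqrt\nu+w\sqrt{\frac{2\iota}{k-1}}.\tag{16}$$

Fix $z$, $v<T$ and $2\le k\le T$. Let $f$ be either $V_v$, or $V_v-V_u$ for a fixed $u<v$. Both $f$ and its range $w$ are $\mathcal F_v$-measurable. Consider the next states at the first $k$ visits to $z$ from time $v$ on, padded with independent draws if there are fewer visits. Given $\mathcal F_v$, they are i.i.d. with law $\mathsf P(\cdot|z)$, so (16) applies. There are at most $SAT^3$ choices of $z$, $k$ and the time labels, and we take a union bound over them.

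Since $7/(3(k-1))\le5/k$, each component with $k\ge2$ has estimation error at most its radius. The same holds for $k\le1$, because $|P_zf|\le w$. Summing over (11) proves the first claim.

For $k\ge2$, the second inequality in (16) bounds the radius by $\sqrt{2\mathrm{Var}_z(f)\iota/k}+8w\iota/k$, which is at most (12). For $k\le1$, the radius $w$ is also at most (12). ∎

### A.3 Proof of Proposition 2

At the first visit to a pair, all its records are empty, so (5) gives $b_t(z_t)\le H+SH$. First visits therefore contribute at most $2HS^2A$ to $B_n$. In the rest of the proof, we consider only the later visits.

Let $k_z(\beta)$ be the number of these visits to $z$ at which the base is $\beta$. Let $k_z(u,v)$ be the number at which $(u,v)$ is a link. The sums below range over the terms with positive counts. By Lemma 4(b),
$$\sum_\beta\frac{k_z(\beta)}{N_\beta(z)}\le\sum_{N=1}^{T-1}\frac2{N+1}\le2\iota,\qquad\sum_{(u,v)}\frac{k_z(u,v)}{N_u(z)}\le2m\iota.\tag{17}$$
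The second bound uses that each list has at most $m$ links.

By Lemma 4(a), the sample count of a component increases by one at each visit. Ineq. (12) then shows that its radii over $k$ visits sum to at most
$$4\sqrt{k\,\mathrm{Var}_z(f)\,\iota}+12w\iota^2.$$
By Lemma 4(b) and (c), the terms $12w\iota^2$ sum over all pairs and components to at most
$$12\iota^2SA\big(J^2H+4mT^{1/m}SH\big)\lesssim\iota^4\Lambda.$$
Writing $V_\beta=h^*+D_\beta$ and using the triangle inequality for standard deviations, we obtain
$$B_n\lesssim\sqrt\iota\,(I_1+I_2+I_3)+\iota^4\Lambda,\tag{18}$$
where
$$I_1=\sum_{z,\beta}\sqrt{k_z(\beta)\mathrm{Var}_z(h^*)},\qquad I_2=\sum_{z,\beta}\sqrt{k_z(\beta)\mathrm{Var}_z(D_\beta)},$$
$$I_3=\sum_{z,(u,v)}\sqrt{k_z(u,v)\mathrm{Var}_z(V_u-V_v)}.$$

**The term $I_1$.** There are at most $SAJ^2$ summands, and $\sum_\beta k_z(\beta)\le N_n(z)$. The Cauchy–Schwarz inequality gives
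$$I_1\le\iota\sqrt{SA\,\mathcal V_n(h^*)}.$$

**The term $I_2$.** Different pairs use different bases, so we need a bound that is uniform in the base. Define
$$Y_z:=\max_{\beta\le n}N_\beta(z)\mathrm{Var}_z(D_\beta).$$
Let $\mathcal I$ be the set of dyadic intervals $[i2^j,(i+1)2^j]\subseteq[0,n]$, with integers $i,j\ge0$. Any interval $[\beta,n]$ splits into at most $2J$ members $[u,v]$ of $\mathcal I$. Summing over these members gives
$$D_\beta=D_n+\sum(V_u-V_v).$$
For each of them, $N_\beta(z)\le N_u(z)\le N_n(z)$. Hence
$$Y_z\le(2J+1)\Big(N_n(z)\mathrm{Var}_z(D_n)+\sum_{[u,v]\in\mathcal I}N_u(z)\mathrm{Var}_z(V_u-V_v)\Big).$$
Summing over $z$ yields
$$\sum_zY_z\overset{(i)}\lesssim JG\Big(H+\sum_{[u,v]\in\mathcal I}\|V_u-V_v\|_1\Big)\overset{(ii)}\lesssim J^2SHG.$$
Here step (i) is Proposition 1, and step (ii) applies (5) to each of the at most $J+1$ dyadic lengths. By the Cauchy–Schwarz inequality and (17),
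$$I_2\le\sqrt{SAJ^2}\Big(\sum_zY_z\sum_\beta\frac{k_z(\beta)}{N_\beta(z)}\Big)^{1/2}\lesssim\iota^{5/2}\sqrt{HS^2A\,G}.$$

**The term $I_3$.** We have
$$
\begin{aligned}
I_3&\overset{(i)}\le\Big(\sum_{z,(u,v)}\frac{k_z(u,v)}{N_u(z)}\Big)^{1/2}\Big(\sum_{(u,v)\in\mathcal L}\mathcal V_u(V_u-V_v)\Big)^{1/2}\\
&\overset{(ii)}\lesssim\sqrt{m\iota SA}\,\sqrt{mT^{1/m}SHG}\ \le\ \iota^{3/2}\sqrt{\Lambda G}.
\end{aligned}
$$
Step (i) is the Cauchy–Schwarz inequality. Step (ii) uses (17), Proposition 1 and Lemma 4(c).

Substituting the three bounds into (18) proves (13). ∎

### A.4 Proof of Theorem 1

The storage bound was shown after Lemma 4.

At time zero of a run, the acceptance test fails and $Q_0(z)=r(z)-\rho+H\ge0$. Every run thus plays at least one action, so there are never more than $T$ runs. By Lemmas 1 and 5, Assumption 2 and Ineq. (12) hold in all runs except with probability
$$T\,(1+2S^2AT+5SAT^3)\,e^{-\iota}\le8S^2AT^4e^{-\iota}=0.8\,\delta.$$
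We work on this event. For each run, (7) and (13) give
$$G\lesssim\iota^{3/2}\sqrt{SA\,\mathcal V_n(h^*)}+\iota^3\sqrt{\Lambda G}+\iota^4\Lambda.$$
Applying Young's inequality to the middle term, we obtain
$$G\lesssim\iota^{3/2}\sqrt{SA\,\mathcal V_n(h^*)}+\iota^6\Lambda.$$

From now on, $t$ indexes the whole trajectory. Lemma 3 shows that there are at most $\iota$ runs, and their variances $\mathcal V_n(h^*)$ sum to $\mathcal V^*$. Since $G$ bounds the sum of the gaps in a run, the Cauchy–Schwarz inequality gives
$$\sum_{t<T}\Delta(z_t)\lesssim\iota^2\sqrt{SA\,\mathcal V^*}+\iota^7\Lambda.\tag{19}$$
By the definition of $\Delta$,
$$\mathrm{Reg}(T)=\sum_{t<T}\Delta(z_t)+h^*(s_T)-h^*(s_0)+M,\qquad M:=\sum_{t<T}\big(P_{z_t}h^*-h^*(s_{t+1})\big).$$

Apply (2) to $M$ with each $\lambda=2^{-i}/H$, $0\le i\le T$. If $\mathcal V^*\le H^2\iota$, the choice $i=0$ gives $M\le2H\iota$. Otherwise, since $\mathcal V^*\le TH^2$, one of these values of $\lambda$ lies between $\frac12\sqrt{\iota/\mathcal V^*}$ and $\sqrt{\iota/\mathcal V^*}$. It gives $M\le3\sqrt{\mathcal V^*\iota}$. Together with (19), this proves (14).

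Finally, let $w=\|h^*\|_{\rm sp}$. If $w=0$, then (15) is trivial. Otherwise, apply Lemma 1(a) to the whole trajectory with $f_t\equiv-h^*$. Since
$$(Lf_t(z))_-=(\rho^*-r(z)-\Delta(z))_+\le1,$$
we obtain $\mathcal V^*/(4w)\le2T+18w\iota$, which is (15). The $T+2$ additional events fail with total probability at most $(T+2)e^{-\iota}\le0.2\,\delta$. ∎
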